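# Exact Signed Root Formulae via Scalar Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the exact formulae of Kharroubi and Sweeting (2010) for the normalizing constant, posterior expectations and marginal posterior densities in terms of signed root log-likelihood ratios. The formulae concern regular problems: the posterior is proper, the likelihood is smooth with unique nondegenerate conditional maxima, and each profile likelihood has a single stationary point on its interval of definition. All three are shown to be cases of one identity, which follows by repeating a scalar substitution. No Jacobian determinant, multivariate change of variables or implicit function theorem is needed. The posterior density of the signed roots, from which the original proof starts, is obtained as a by-product.

**Keywords:** Bayesian computation; Laplace approximation; Marginal posterior density; Profile likelihood; Signed root log-likelihood ratio

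## 1 Introduction

Signed root log-likelihood ratios put a unimodal likelihood into standard normal form, and for this reason they underlie many accurate approximations in Bayesian inference; see, for example, DiCiccio *et al.* (1990) and Sweeting (1995, 1996). Kharroubi and Sweeting (2010) used them to correct such approximations by simulation. Their control variates rest on their Theorem 1, which writes the normalizing constant, a posterior expectation and a marginal posterior density as a Laplace approximation multiplied by an exact correction factor.

The original proof begins with the joint posterior density of the signed roots, quoted from Sweeting (1996). This density is transformed back to the parameter space to identify the normalizing constant, and the result is applied with a modified prior to obtain expectations. A marginalization and a further multivariate transformation then give the marginal densities.

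In the present paper we prove the theorem without that density. Let $A_i$ be the Laplace approximation to the integral of likelihood times prior over all but the first $i$ parameters. We show that a scalar substitution turns the $i$th factor of the correction integral into $A_i/A_{i-1}$. These ratios telescope, and the three formulae follow together. The proof uses only compactness, one-variable calculus and Tonelli's theorem.

The individual ingredients are known. Approximations of the form $A_i$ go back to Tierney and Kadane (1986), and Ruli *et al.* (2016) renormalized ratios of successive Laplace approximations to obtain an asymptotic formula for the normalizing constant. The scalar substitution is the usual first step towards a tail area approximation. Treating a triangular map one coordinate at a time is also classical (Rosenblatt, 1952; Bogachev *et al.*, 2005). Our contribution is to combine these into a direct proof of the exact result.

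In §2 we set out the assumptions and define the correction factors. The theorem and the identity behind it are stated in §3, and §4 compares the argument with the earlier one. Appendices A and B contain the complete proofs, which use no result from the papers cited above.

## 2 Correction factors based on signed roots

This section fixes the notation, which is that of Kharroubi and Sweeting (2010). The signed roots are introduced in §2.1 and the correction factors in §2.2.

### 2.1 Signed root log-likelihood ratios

Let $\Omega\subset\mathcal R^d$ be open. Suppose that the likelihood $L$ is positive on $\Omega$, that $l=\log L$ is continuously differentiable, and that the prior density $\lambda$ is positive and continuous. The posterior density is

$$p(\theta|y)=c^{-1}L(\theta)\lambda(\theta),\qquad c=\int L(\theta)\lambda(\theta)\,d\theta<\infty. \tag{1}$$

Write $\theta_i=(\theta^1,\ldots,\theta^i)$, $\theta^{(i)}=(\theta^i,\ldots,\theta^d)$ and $l_i=\partial l/\partial\theta^i$. Let $\Omega_i$ be the set of possible values of $\theta_i$, where $\theta_0$ is the empty vector. Integrals over components of $\theta$ extend over all values compatible with the components held fixed.

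Let $\hat\theta^{(i)}(\theta_{i-1})$ maximize $L$ for fixed $\theta_{i-1}$, and denote its first component by $\hat\theta^i(\theta_{i-1})$. The case $i=1$ gives the overall maximizer $\hat\theta$. When a function on $\Omega$ is given an incomplete argument, the missing components are set to their maximizing values. Thus $l(\theta_i)=l(\theta_i,\hat\theta^{(i+1)}(\theta_i))$ is a profile log-likelihood, $l_i(\theta_i)=l_i(\theta_i,\hat\theta^{(i+1)}(\theta_i))$ and $l(\theta_0)=l(\hat\theta)$.

We assume the following for $1\le i\le d$ and each fixed $\theta_{i-1}\in\Omega_{i-1}$.

(C1) The maximizer $\hat\theta^{(i)}(\theta_{i-1})$ exists and is the only local maximizer.

(C2) $l_i(\theta_i)=0$ only when $\theta^i=\hat\theta^i(\theta_{i-1})$.

(C3) The possible values of $\theta^i$ form an interval.

Conditions (C1) and (C2) are the assumptions of Kharroubi and Sweeting (2010, §2.1). Condition (C3), which holds whenever $\Omega$ is convex, is tacit in their deduction that the signed root transformation is one-to-one; see also §4. That transformation, $r=(r^1,\ldots,r^d)$, is given by

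$$r^i(\theta_i)=\operatorname{sign}\{\theta^i-\hat\theta^i(\theta_{i-1})\}\,[2\{l(\theta_{i-1})-l(\theta_i)\}]^{1/2}. \tag{2}$$

We need only the following familiar property of it, for which an elementary proof is supplied in Appendix A.

LEMMA 1. *Under (C1)–(C3), $r^i$ is continuous on $\Omega_i$. For fixed $\theta_{i-1}$ it is strictly increasing in $\theta^i$ and, except possibly at $\hat\theta^i(\theta_{i-1})$, has the continuous derivative*

$$\frac{\partial r^i}{\partial\theta^i}=\frac{-l_i(\theta_i)}{r^i(\theta_i)}>0. \tag{3}$$

In particular, $r_i=(r^1,\ldots,r^i)$ determines $\theta^1,\ldots,\theta^i$ in turn, so a function of $\theta_i$ may be regarded as a function of $r_i$. The range and the inverse of $r_i$ are Borel measurable, since $\Omega_i$ is a countable union of compact sets on each of which $r_i$ is a homeomorphism.

### 2.2 Construction of the correction factors

Suppose now that $l$ is twice continuously differentiable. Let $j^{(i)}$ be minus its Hessian with respect to $\theta^{(i)}$, and put $J=j^{(1)}(\hat\theta)$. We call the conditional maxima *nondegenerate* if $|j^{(i+1)}(\theta_i)|>0$ for all $0\le i<d$ and $\theta_i\in\Omega_i$. In that case define

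$$\nu_i(\theta_i)=\lambda(\theta_i)|j^{(i+1)}(\theta_i)|^{-1/2}\quad(0\le i<d),\qquad \nu_d(\theta)=\lambda(\theta)$$

and

$$q^i(r_i)=\frac{-r^i}{l_i(\theta_i)}\,\frac{\nu_i(\theta_i)}{\nu_{i-1}(\theta_{i-1})}. \tag{4}$$

We set $q^i=0$ outside the range of $r_i$, so that $r$ need not map onto $\mathcal R^d$. The value of $q^i$ at $r^i=0$ affects none of the integrals below and may also be taken to be zero.

With $\phi$ denoting the univariate standard normal density, the correction factors are

$$k_i=\int\prod_{s=i+1}^d\{q^s(r_s)\phi(r^s)\}\,dr^{(i+1)}\quad(0\le i<d),\qquad k=k_0. \tag{5}$$

For $i\ge1$, $k_i$ is in general a function of $r_i$.

Given a function $v$ with $v(\hat\theta)\ne0$, Kharroubi and Sweeting (2010) define $k^*$ in the same way as $k$, with each $q^s$ multiplied by $v(\theta_s)/v(\theta_{s-1})$. The product of these multipliers is $v(\theta)/v(\hat\theta)$, so that

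$$k^*=\int\frac{v(\theta)}{v(\hat\theta)}\prod_{s=1}^d\{q^s(r_s)\phi(r^s)\}\,dr. \tag{6}$$

We use the form (6), which remains meaningful when $v$ has zeros away from $\hat\theta$.

## 3 Exact formulae based on signed roots

We state the theorem in §3.1. The identity from which it follows is described in §3.2.

### 3.1 Normalizing constant, expectations and marginal densities

The next result is Theorem 1 of Kharroubi and Sweeting (2010), except that $v$ need not be smooth. It is proved in Appendix B.

THEOREM 1. *In the setting of §2, suppose that (C1)–(C3) hold and that the conditional maxima are nondegenerate. Let $v$ be a Borel function with $v(\hat\theta)\neq0$ and finite posterior expectation $\mu$. Then*

$$c=(2\pi)^{d/2}|J|^{-1/2}L(\hat\theta)\lambda(\hat\theta)\,k, \tag{7}$$

$$\mu=v(\hat\theta)\,k^*/k \tag{8}$$

*and, for $1\le i<d$ and $\theta_i\in\Omega_i$,*

$$p(\theta_i|y)=c^{-1}(2\pi)^{(d-i)/2}L(\theta_i)\nu_i(\theta_i)\,k_i, \tag{9}$$

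*where $k_i$ is evaluated at $r_i(\theta_i)$.*

Here $p(\theta_i|y)=\int p(\theta|y)\,d\theta^{(i+1)}$. Equation (9) holds at every $\theta_i$, with both sides infinite wherever this integral diverges.

EXAMPLE 1. *Normal likelihood with a dependent prior*

Take $\Omega=\mathcal R^2$, $L(\theta)=\exp(-\|\theta\|^2/2)$ and the improper prior $\lambda(\theta)=1+(\theta^1\theta^2)^2$. Then $r=\theta$, $q^1=1$ and $q^2=1+(r^1r^2)^2$, apart from the immaterial values at $r^i=0$. Hence $k_1=1+(r^1)^2$ and $k=2$. Formulae (7) and (9) give

$$c=4\pi,\qquad p(\theta^1|y)=\tfrac12\{1+(\theta^1)^2\}\phi(\theta^1),$$

in agreement with direct integration. The $k_i$ are called constants in the original statement. This example shows that they must be understood as constant for fixed $\theta_i$.

### 3.2 A common identity

For $0\le i\le d$ let

$$A_i=(2\pi)^{(d-i)/2}L(\theta_i)\nu_i(\theta_i).$$

Thus $A_d=L(\theta)\lambda(\theta)$, while $A_0$ is the coefficient of $k$ in (7). For a Borel function $w\ge0$ on $\Omega$, put $K_d=w(\theta)$ and

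$$K_i=\int w(\theta)\prod_{s=i+1}^d\{q^s(r_s)\phi(r^s)\}\,dr^{(i+1)}\qquad(0\le i<d).$$

Both $A_i$ and $K_i$ are functions of $\theta_i$. We show in Appendix B that

$$A_iK_i=\int w(\theta)L(\theta)\lambda(\theta)\,d\theta^{(i+1)}, \tag{10}$$

where no integration is performed when $i=d$. Theorem 1 is read off by choosing $i$ and $w$.

Two further consequences are immediate. Firstly, take $i=0$ and let $w$ be the indicator of $\{r(\theta)\in E\}$ for a Borel set $E$. Dividing by (7) shows that $r(\theta)$ has posterior density $k^{-1}\prod_s q^s(r_s)\phi(r^s)$. This is the formula of Sweeting (1996) on which the original proof relies.

Secondly, the proof of (10) uses nothing about $\nu_0,\ldots,\nu_{d-1}$ except that they are positive, finite and Borel measurable. With any such choice in (4) and in $A_i$, the identity holds under the assumptions of §2.1 alone, even if second derivatives do not exist or the information matrices are singular.

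## 4 Discussion

The proof in Kharroubi and Sweeting (2010, Appendix D) requires the joint density of $r$, followed by two multivariate transformations back to the parameter space. The shortest alternative known to us is suggested by §2.2 and Appendix C of the same paper: compute the triangular Jacobian of $r^{(i+1)}$ with respect to $\theta^{(i+1)}$, and change all these variables at once.

Both routes need the derivative (3) and the invertibility of $r$, which Lemma 1 provides. They also need the multivariate change of variables theorem and a check of its hypotheses. One must show that $r$ is jointly differentiable, and either establish this across the hypersurfaces $\theta^i=\hat\theta^i(\theta_{i-1})$, where the square root in (2) is singular, or remove these sets and their images as negligible. None of this further work arises in Appendix B. Each $r^i$ is differentiated only with respect to $\theta^i$, and the exceptional set is one point of an interval.

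Condition (C3) serves only to make $\theta^i\mapsto r^i$ one-to-one, with positive derivative away from its zero. These are the properties that make $q^i$ a well-defined positive function in (4). If they are assumed directly, then (C3) may be dropped: the substitution in Appendix B is made on each component interval of the domain and the results are added.

## Appendix A: Proof of Lemma 1

We first show that the profile $l(\theta_i)$ is continuous and has the continuous derivative $l_i(\theta_i)$ with respect to $\theta^i$. This is the standard envelope argument; compare Danskin (1966) and Milgrom and Segal (2002). There is nothing to prove when $i=d$, so let $i<d$ and write $x=\theta_i$ and $u(x)=\hat\theta^{(i+1)}(x)$.

Let $B$ be any sufficiently small closed ball centred at $u(x)$. By (C1), $l(x,\cdot)$ is larger at $u(x)$ than anywhere on the boundary of $B$. By compactness the same is true of $l(x',\cdot)$ for $x'$ near $x$. Hence $l(x',\cdot)$ has a local maximizer inside $B$, which by (C1) is $u(x')$. Thus $u$ is continuous, and so are $l(\theta_i)$ and $l_i(\theta_i)$.

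Now let $x'$ be obtained by adding a small $h$ to the last coordinate of $x$. Maximality gives

$$l(x',u(x))-l(x,u(x))\;\le\; l(x',u(x'))-l(x,u(x))\;\le\; l(x',u(x'))-l(x,u(x')).$$

By the mean value theorem and continuity, both outer terms equal $h\,l_i(x,u(x))+o(h)$. This proves the claim.

Next fix $\theta_{i-1}$. On the interval in (C3), the profile attains its maximum $l(\theta_{i-1})$ at $\hat\theta^i(\theta_{i-1})$. By (C2) its derivative vanishes nowhere else, so it is positive to the left of this point and negative to the right. Therefore $r^i$ is strictly increasing and has the opposite sign to $l_i(\theta_i)$, and differentiating (2) gives (3). Finally, $r^i$ is continuous on $\Omega_i$ because $|r^i|$ is continuous and the sign in (2) is locally constant wherever $r^i\neq0$. ∎

## Appendix B: Proof of Theorem 1

Fix $\theta_{i-1}$. From (2) and (3),

$$\phi(r^i)=(2\pi)^{-1/2}\frac{L(\theta_i)}{L(\theta_{i-1})},\qquad \frac{-r^i}{l_i(\theta_i)}\,dr^i=d\theta^i$$

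on either side of $\hat\theta^i(\theta_{i-1})$. It follows from (4) that

$$q^i(r_i)\phi(r^i)\,dr^i=\frac{A_i}{A_{i-1}}\,d\theta^i. \tag{11}$$

Tonelli's theorem and the increasing scalar substitution (11) now give

$$A_{i-1}K_{i-1}=A_{i-1}\int K_i\,q^i(r_i)\phi(r^i)\,dr^i=\int A_iK_i\,d\theta^i.$$

Since $A_dK_d=wL\lambda$, identity (10) follows by applying this for $i=d,d-1,\ldots,1$.

Take $w=1$ in (10). The case $i=0$ is $A_0k=c$, which is (7), and the case $1\le i<d$ is $A_ik_i=c\,p(\theta_i|y)$, which is (9). Finally, take $i=0$ and let $w$ be the positive and negative parts of $v$ in turn. Both integrals are finite, and subtracting gives $A_0v(\hat\theta)k^*=c\mu$. Division by $A_0k=c$ yields (8). ∎
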